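\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\tn}{\tilde{\mathbf{n}}}
\newcommand{\tO}{\tilde\Omega}
\newcommand{\tG}{\tilde\Gamma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Field-of-Values Bounds for Block-Preconditioned\\
Shifted Boundary Discretisations of the Stokes Problem}
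\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wichrowski and Ajith proved mesh-independent field-of-values bounds for a block triangular preconditioner applied to
Shifted Boundary Method (SBM) discretisations of the Stokes problem. Their theorem holds on sufficiently fine meshes,
provided that the discretisation is uniformly well posed and the boundary shift decays faster than the mesh size. We
give a shorter, self-contained proof. One adjoint test function evaluates the quadratic form of the preconditioned
matrix exactly, and shows that the skew-symmetric part of the velocity block need not be small. The only quantity left
to estimate is the mismatch between the two pressure--velocity couplings, and a norm equivalence on a single cell
controls it. The proof needs no symmetrised comparison system, Neumann series or global Korn inequality. Under the same
hypotheses and the usual penalty scaling, the identity also raises the admissible contraction number of an inexact
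velocity solve from $\rho<1/2$ to $\rho<3/4$, which is sharp for these bounds.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The Shifted Boundary Method (SBM) of Main and Scovazzi~\cite{MS} solves a boundary value problem on a union of whole
mesh cells and transfers the boundary data to that union by extrapolation. For the Stokes equations, whose SBM
discretisation was analysed by Atallah, Canuto and Scovazzi~\cite{ACS1,ACS2}, extrapolation destroys symmetry in two
places. The velocity block $A$ acquires a skew-symmetric part, and the gradient block $B_1^T$ ceases to be the transpose
of the divergence block $B_2$.

Convergence of GMRES for such systems is commonly deduced from bounds on the field of values (FOV) of the
preconditioned matrix~\cite{EES,Starke}. When $B_1=B_2$, the theory is well developed. Elman and Silvester~\cite{ES}
compared the Schur complement of the Oseen problem with the pressure mass matrix. Klawonn and Starke~\cite{KS} and
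Loghin and Wathen~\cite{LW} obtained FOV bounds for suitably scaled block triangular preconditioners. Henr\'iquez, Lee
and Rhebergen~\cite{HLR} recently used coercivity of $A$ to simplify the arguments of~\cite{LW} for a preconditioner
with scaled symmetric diagonal blocks, and Chen and Greif~\cite{CG} treated fields of values containing the origin when
the skew-symmetric part is small. For $B_1\neq B_2$, Siefert and de Sturler~\cite{SdS} gave eigenvalue bounds for other
block preconditioners.

The SBM system was treated by Wichrowski and Ajith~\cite[Theorem~1]{WA}. Assuming uniform well-posedness and a boundary
shift that decays faster than the mesh size, they showed that the upper triangular preconditioner built from $A$ and
the pressure mass matrix satisfies uniform FOV bounds on fine meshes. Their proof, the only one known to us, has two
stages. The first shows that both sources of non-symmetry are small, by means of weighted trace estimates, a
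second-order Taylor remainder and a global Korn inequality. The second proves the bounds for a symmetrised system and
preconditioner, and returns to the original pair through a Neumann series and a perturbation identity.

We prove the same theorem directly. Given a pressure $q$, we test with the velocity $\bw=A^{-T}B_2^Tq$. The quadratic
form of the preconditioned matrix then equals
\[
    \|\bv\|_s^2+(\bv,\bw)_s+\|\bw\|_s^2+q^T(B_1-B_2)\bw ,
\]
where $(\cdot,\cdot)_s$ is the inner product defined by the symmetric part of $A$ and $\bv$ represents the velocity
residual. The first three terms are positive definite in $(\bv,\bw)$ whatever the skew-symmetric part of $A$ may be, so
nothing has to be symmetrised. The last term is a sum over boundary faces, and each summand is estimated on the one
cell to which the face belongs.

Several ingredients are borrowed. The adjoint test function is a variational form of the identity
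$A^{-1}+A^{-T}=A^{-1}(A+A^T)A^{-T}$, which is used for the Schur complement in~\cite{ES}. Controlling the rigid motions
of a cell through its faces is familiar from discrete Korn inequalities~\cite{Brenner}. The quadratic expression formed
by the first three terms above appears in~\cite{WA} for the symmetrised system, and so does the absorption of the
Taylor increment, there on the whole domain. Our contribution is to combine these so that the perturbation argument and
the global estimates become unnecessary.

Section~\ref{sec:methods} fixes the discretisation and the preconditioner. Section~\ref{sec:theory} contains the proof,
which consists of Lemma~\ref{lem:mismatch} and Theorem~\ref{thm:fov}, followed by an extension to inexact velocity
solves. Section~\ref{sec:conclusion} concludes.

\section{Method formulation}
\label{sec:methods}

\subsection{SBM for the Stokes equations}

We work in the setting of~\cite{WA}. The surrogate domain $\tO\subset\mathbb{R}^d$, $d\in\{2,3\}$, is a union of
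quadrilateral or hexahedral cells $T$ of diameter $h_T\le h$. The mesh is shape regular: each cell is the image of
$[0,1]^d$ under a multilinear map $\Phi_T$, and the maps $h_T^{-1}\Phi_T$ are uniformly bi-Lipschitz. The velocity space
$V_h$ and the pressure space $Q_h$ consist of functions that are polynomials of total degree at most $k$ on each cell,
with $k$ fixed. Velocities are continuous, and pressures may be continuous or not.

The surrogate Dirichlet boundary $\tG$ is a union of cell faces, with outward unit normal $\tn$. The distance vector
$\bd(\bx)$ joins $\bx\in\tG$ to the true boundary. On a face $F\subset\tG$ of a cell $T$ we regard $\bv|_T$ as a
polynomial on $\mathbb{R}^d$ and define its extrapolation and its first-order Taylor extension,
\[
    E\bv(\bx)=\bv(\bx+\bd(\bx)),\qquad S\bv(\bx)=\bv(\bx)+\nabla\bv(\bx)\,\bd(\bx).
\]
These are denoted by $\bv^F$ and $\bv^T$ in~\cite{WA}. Let $\nabla_s\bv$ be either $\frac12(\nabla\bv+\nabla\bv^T)$ or
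$\frac12\nabla\bv$. With viscosity $\mu>0$ and Nitsche penalty $\alpha>0$, the bilinear forms are
\begin{align}
    a(\bu,\bv) & =2\mu(\nabla_s\bu,\nabla\bv)_{\tO}-2\mu\langle(\nabla_s\bu)\tn,\bv\rangle
    -2\mu\langle(\nabla_s\bv)\tn,E\bu\rangle+\langle\alpha E\bu,S\bv\rangle, \label{eq:a}\\
    b_1(\bv,q) & =-(\nabla\cdot\bv,q)_{\tO}+\langle\tn\cdot\bv,q\rangle,\qquad
    b_2(\bv,q)=-(\nabla\cdot\bv,q)_{\tO}+\langle\tn\cdot E\bv,q\rangle, \label{eq:b}
\end{align}
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\tG)$.

We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. The pressure norm is $\|q\|_Q=(2\mu)^{-1/2}\|q\|_{\tO}$. The
velocity norm $\|\cdot\|_a$ is the SBM energy norm used in~\cite{ACS1,WA}. All we need from its definition is that it
dominates two of its constituents:
\begin{equation}
    \sqrt{2\mu}\,\|\nabla_s\bv\|_{\tO}\le\|\bv\|_a,\qquad
    \sqrt{2\mu}\,\|h_T^{-1/2}S\bv\|_{\tG}\le\|\bv\|_a .
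    \label{eq:norm}
\end{equation}

\subsection{Block preconditioner}

We identify discrete functions with their coefficient vectors and define matrices by $\bv^TA\bu=a(\bu,\bv)$ and
$q^TB_i\bv=b_i(\bv,q)$. Let $M$ be the Gram matrix of $\|\cdot\|_Q$ and let $A_s=\frac12(A+A^T)$. The system matrix, the
preconditioner and the weight of the residual inner product $\langle y,y'\rangle_{\cH}=y^T\cH y'$ are
\[
    \cA=\begin{bmatrix}A&B_1^T\\B_2&0\end{bmatrix},\qquad
    \cP=\begin{bmatrix}A&B_1^T\\0&-M\end{bmatrix},\qquad
    \cH=\begin{bmatrix}A_s^{-1}&0\\0&M^{-1}\end{bmatrix}.
\]

\section{Field-of-values analysis of the preconditioned system}
\label{sec:theory}

The following two hypotheses are those of~\cite{WA}.

\begin{assumption}[well-posed pair]
    \label{ass:wellposed}
    For positive constants $C_a,C_A,\beta,C_b$ independent of $h$, and for all $\bu,\bv\in V_h$ and $q\in Q_h$,
    \begin{align*}
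        a(\bv,\bv) & \ge C_a\|\bv\|_a^2, & |a(\bu,\bv)| & \le C_A\|\bu\|_a\|\bv\|_a,\\
        \sup_{\bphi\in V_h\setminus\{0\}}\frac{b_2(\bphi,q)}{\|\bphi\|_a} & \ge\beta\|q\|_Q, &
        |b_i(\bv,q)| & \le C_b\|\bv\|_a\|q\|_Q,\quad i=1,2 .
    \end{align*}
\end{assumption}

\begin{assumption}[geometric resolution]
    \label{ass:resolution}
    There are $c_d,\zeta>0$ such that $|\bd|\le c_dh_T(h_T/l)^\zeta$ on every face $F\subset\tG$ of a cell $T$. Here $l$
    is a characteristic length of $\tO$, bounded away from zero.
\end{assumption}

Assumption~\ref{ass:resolution} enters only through the relative shift
\begin{equation}
    \delta:=\sup_{\tG}\,|\bd|/h_T\le c_d(h/l)^\zeta ,
    \label{eq:delta}
\end{equation}
which tends to zero with $h$. By Assumption~\ref{ass:wellposed}, $(\bu,\bv)_s:=\bv^TA_s\bu$ is an inner product, and
$\|\bv\|_s^2=a(\bv,\bv)\ge C_a\|\bv\|_a^2$.

\begin{lemma}[mismatch of the couplings]
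    \label{lem:mismatch}
    There are $\delta_0,C_*>0$, depending only on $d$, $k$ and the shape regularity, such that $\delta\le\delta_0$
    implies
    \[
        |b_1(\bv,q)-b_2(\bv,q)|\le C_*\delta\,\|\bv\|_a\|q\|_Q\qquad\forall\,\bv\in V_h,\ q\in Q_h .
    \]
\end{lemma}

\begin{proof}
    For a face $F\subset\tG$ of a cell $T$, put $N_F(\bv)=\|\nabla_s\bv\|_T+h_T^{-1/2}\|S\bv\|_F$. We claim that
    \begin{equation}
        \|E\bv-\bv\|_F\,\|q\|_F\le C\delta\,N_F(\bv)\,\|q\|_T .
        \label{eq:local}
    \end{equation}
    This suffices. Indeed, $b_2(\bv,q)-b_1(\bv,q)=\langle\tn\cdot(E\bv-\bv),q\rangle$ and each cell has $2d$ faces, so
    the lemma follows by summing \eqref{eq:local} over $F$ and applying the Cauchy--Schwarz inequality and
    \eqref{eq:norm}.

    Both sides of \eqref{eq:local} scale like $h_T^{d-1}$, so we may take $h_T=1$ and $\Phi_T(0)=0$. Put
    $m(\bv)=|F|^{1/2}\max_{|\bx|\le2}|\nabla\bv(\bx)|$. For $\delta\le1$, the definition of $S$ and the mean value
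    inequality give
    \begin{equation}
        \|S\bv-\bv\|_F\le\delta\,m(\bv),\qquad\|E\bv-\bv\|_F\le\delta\,m(\bv).
        \label{eq:increments}
    \end{equation}
    The expression $\|\nabla_s\bv\|_T+\|\bv\|_F$ is a norm on vector polynomials of degree at most $k$. For if it
    vanishes, then $\bv=\mathbf{c}+W\bx$ with $W$ skew-symmetric; a non-zero skew-symmetric matrix has rank at least
    two, so $\bv$ can vanish on a face only if $W=0$ and $\mathbf{c}=0$. Finite dimensionality now yields $C_0\ge1$ with
    \[
        m(\bv)\le C_0\bigl(\|\nabla_s\bv\|_T+\|\bv\|_F\bigr),\qquad\|q\|_F\le C_0\|q\|_T .
    \]
    One $C_0$ serves for all cells, because the normalised maps $\Phi_T$ range over a compact set of bi-Lipschitz
    multilinear maps, and both sides depend continuously on the map and on the polynomial. By \eqref{eq:increments},
    $m(\bv)\le C_0N_F(\bv)+C_0\delta\,m(\bv)$. For $\delta\le\delta_0:=1/(2C_0)$ we conclude that
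    \begin{equation}
        m(\bv)\le2C_0N_F(\bv),
        \label{eq:m}
    \end{equation}
    and \eqref{eq:local} follows from \eqref{eq:increments} with $C=2C_0^2$.
\end{proof}

\begin{theorem}[mesh-independent FOV bounds; {\cite[Theorem~1]{WA}}]
    \label{thm:fov}
    Let Assumptions~\ref{ass:wellposed} and~\ref{ass:resolution} hold, and set
    \[
        \gamma=\min\Bigl\{\frac12,\frac{C_a\beta^2}{4C_A^2}\Bigr\},\qquad\Gamma=1+\frac{C_b^2}{C_a}.
    \]
    Then $\cP$ is invertible, and there is $h_0>0$ such that, for all $h\le h_0$ and all $y$,
    \begin{equation}
        \langle\cA\cP^{-1}y,y\rangle_{\cH}\ge\gamma\|y\|_{\cH}^2,\qquad
        \|\cA\cP^{-1}y\|_{\cH}\le\Gamma\|y\|_{\cH}.
        \label{eq:fov}
    \end{equation}
    Each step of right-preconditioned GMRES in the $\cH$-inner product multiplies the residual norm by at most
    $(1-\gamma^2/\Gamma^2)^{1/2}$.
\end{theorem}

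\begin{proof}
    By \eqref{eq:delta} we can choose $h_0$ so that $\delta\le\delta_0$ and $C_*\delta\le\beta C_a/(4C_A)$ for
    $h\le h_0$. Coercivity makes $A$, and hence $\cP$, invertible.

    \emph{Step 1: an identity.} Write $y=[A_s\bv;\,Mq]$, so that $\|y\|_{\cH}^2=\|\bv\|_s^2+\|q\|_Q^2$. Define
    $\bu,\bw\in V_h$ by
    \begin{equation}
        a(\bu,\bphi)=(\bv,\bphi)_s+b_1(\bphi,q),\qquad a(\bphi,\bw)=b_2(\bphi,q)\qquad\forall\,\bphi\in V_h .
        \label{eq:uw}
    \end{equation}
    The first equation says that $\cP[\bu;\,-q]=y$, so $\cA\cP^{-1}y=[A_s\bv;\,B_2\bu]$ and
    $\langle\cA\cP^{-1}y,y\rangle_{\cH}=\|\bv\|_s^2+b_2(\bu,q)$. By \eqref{eq:uw},
    \[
        b_2(\bu,q)=a(\bu,\bw)=(\bv,\bw)_s+b_1(\bw,q),\qquad b_2(\bw,q)=\|\bw\|_s^2 .
    \]
    Therefore
    \begin{equation}
        \langle\cA\cP^{-1}y,y\rangle_{\cH}=\|\bv\|_s^2+(\bv,\bw)_s+\|\bw\|_s^2+(b_1-b_2)(\bw,q).
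        \label{eq:identity}
    \end{equation}

    \emph{Step 2: the lower bound.} The inf-sup condition and the definition of $\bw$ give
    $\beta\|q\|_Q\le C_A\|\bw\|_a$. By Lemma~\ref{lem:mismatch}, the last term of \eqref{eq:identity} thus has modulus at
    most $C_*\delta\,(C_A/\beta)\|\bw\|_a^2\le\frac14\|\bw\|_s^2$. Since
    $(\bv,\bw)_s\ge-\frac12\|\bv\|_s^2-\frac12\|\bw\|_s^2$,
    \begin{equation}
        \langle\cA\cP^{-1}y,y\rangle_{\cH}\ge\tfrac12\|\bv\|_s^2+\tfrac14\|\bw\|_s^2
        \ge\tfrac12\|\bv\|_s^2+\frac{C_a\beta^2}{4C_A^2}\|q\|_Q^2\ge\gamma\|y\|_{\cH}^2 .
        \label{eq:lower}
    \end{equation}

    \emph{Step 3: the upper bound and GMRES.} Let $\sigma=C_b/\sqrt{C_a}$, so that $\Gamma=1+\sigma^2$. Taking
    $\bphi=\bu$ in the first equation of \eqref{eq:uw} gives
    $\|\bu\|_s\le\|\bv\|_s+\sigma\|q\|_Q\le\Gamma^{1/2}\|y\|_{\cH}$. Continuity of $b_2$ gives
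    $\|B_2\bu\|_{M^{-1}}\le\sigma\|\bu\|_s$. Hence
    $\|\cA\cP^{-1}y\|_{\cH}^2\le(1+\sigma^2\Gamma)\|y\|_{\cH}^2\le\Gamma^2\|y\|_{\cH}^2$.

    The last assertion is the classical argument of~\cite{EES}. If $r$ is the current residual, then
    $r-t\cA\cP^{-1}r$ competes in the next minimisation. For $t=\gamma/\Gamma^2$ its squared norm is at most
    $(1-2t\gamma+t^2\Gamma^2)\|r\|_{\cH}^2=(1-\gamma^2/\Gamma^2)\|r\|_{\cH}^2$.
\end{proof}

\begin{remark}[hypotheses]
    \label{rem:hypotheses}
    As in the proof in~\cite{WA}, $h_0$ depends on the constants of both assumptions, the polynomial degree and the shape
    regularity. Our proof uses nothing about $a$ beyond coercivity and continuity. In particular, the bound
    $\alpha\le2\mu c_\alpha/h_T$ assumed in~\cite{WA} is not invoked. Assumption~\ref{ass:resolution} may be replaced by
    the fixed threshold $\delta\le\min\{\delta_0,\beta C_a/(4C_AC_*)\}$.
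\end{remark}

This completes the proof of the main theorem. The smallness of the skew-symmetric part of $A$ becomes useful only when
the velocity block is inverted approximately. For $\rho<\frac12$ the next statement is~\cite[Corollary~1]{WA}.

\begin{corollary}[inexact velocity block]
    \label{cor:inexact}
    Let Assumptions~\ref{ass:wellposed} and~\ref{ass:resolution} hold, and let $\alpha\le2\mu c_\alpha/h_T$. Let $A_0$ be
    invertible and satisfy $\|\bv-A_0^{-1}A\bv\|_s\le\rho\|\bv\|_s$ for all $\bv$, where $c_\alpha$ and $\rho<\frac34$
    are independent of $h$. Let $\cP_0$ be $\cP$ with $A$ replaced by $A_0$. Then, for all sufficiently small $h$, the
    conclusions of Theorem~\ref{thm:fov} hold for $\cP_0$, with constants depending only on $C_a,C_A,\beta,C_b$ and
    $\rho$. The lower bound can fail for $\rho=\frac34$.
\end{corollary}

\begin{proof}
    Let $h\le h_0$, and let $C$ denote constants independent of $h$. Replacing $E$ and $S$ by the identity in
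    \eqref{eq:a} produces a symmetric form, from which $a(\bu,\bv)$ differs by
    \[
        -2\mu\langle(\nabla_s\bv)\tn,E\bu-\bu\rangle+\langle\alpha(E\bu-\bu),S\bv\rangle+\langle\alpha\bu,S\bv-\bv\rangle .
    \]
    On a cell with $h_T=1$, \eqref{eq:increments} and \eqref{eq:m} bound each of $\|\nabla_s\bv\|_F$, $\|S\bv\|_F$ and
    $\|\bv\|_F$ by $CN_F(\bv)$, and both increments by $C\delta N_F(\bv)$. After scaling back, each face contributes at
    most $2\mu C\delta N_F(\bu)N_F(\bv)$. Summation gives
    \begin{equation}
        |a(\bu,\bv)-(\bu,\bv)_s|\le C\delta\|\bu\|_s\|\bv\|_s\qquad\forall\,\bu,\bv\in V_h .
        \label{eq:skew}
    \end{equation}

    Now let $y,\bv,q,\bu,\bw$ be as in the proof of Theorem~\ref{thm:fov}, and put $\bz=\bv+\bw$. From \eqref{eq:uw} we
    have $\|\bw\|_s\le\sigma\|q\|_Q$ and
    \[
        a(\bu-\bz,\bphi)=\bigl[(\bv,\bphi)_s-a(\bv,\bphi)\bigr]+\bigl[a(\bphi,\bw)-a(\bw,\bphi)\bigr]+(b_1-b_2)(\bphi,q).
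    \]
    Taking $\bphi=\bu-\bz$ and using \eqref{eq:skew} and Lemma~\ref{lem:mismatch} gives
    $\|\bu-\bz\|_s\le C\delta\|y\|_{\cH}$.

    Let $\be=\bu-A_0^{-1}A\bu$, so that $\|\be\|_s\le\rho\|\bu\|_s$. Then $\cP_0[\bu-\be;\,-q]=y$, whence
    \[
        \cA\cP_0^{-1}y=\cA\cP^{-1}y-[A\be;\,B_2\be].
    \]
    The last vector has $\cH$-norm at most $(C_A/C_a+\sigma)\rho\,\Gamma^{1/2}\|y\|_{\cH}$, which proves the upper bound.
    Its $\cH$-inner product with $y$ is
    \[
        a(\be,\bv)+b_2(\be,q)=a(\be,\bz)\le(1+C\delta)\rho\|\bu\|_s\|\bz\|_s\le\rho\|\bz\|_s^2+C\delta\|y\|_{\cH}^2 .
    \]
    The first three terms of \eqref{eq:identity} equal $\frac34\|\bv+\bw\|_s^2+\frac14\|\bv-\bw\|_s^2$. With
    $\theta=\min\{\frac34-\rho,\frac14\}$, Lemma~\ref{lem:mismatch} and \eqref{eq:lower} therefore give
    \begin{align*}
        \langle\cA\cP_0^{-1}y,y\rangle_{\cH}
         & \ge(\tfrac34-\rho)\|\bv+\bw\|_s^2+\tfrac14\|\bv-\bw\|_s^2-C\delta\|y\|_{\cH}^2\\
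         & \ge2\theta\bigl(\|\bv\|_s^2+\|\bw\|_s^2\bigr)-C\delta\|y\|_{\cH}^2
        \ge(4\theta\gamma-C\delta)\|y\|_{\cH}^2 .
    \end{align*}
    For small $h$ this is at least $2\theta\gamma\|y\|_{\cH}^2$. The GMRES estimate follows as before.

    Finally, take $\bd\equiv0$ and $A_0=4A$, for which $\rho=\frac34$. Then $\bu=\bz$ and $\be=\frac34\bz$, so the
    quadratic form equals $\frac14\|\bv-\bw\|_s^2$. It vanishes for any $q\ne0$ if we choose $\bv=\bw$.
\end{proof}

\begin{remark}[size of the constants]
    The proof in~\cite{WA} produces the lower constant $\frac14\min\{1,\beta^2/(4C_A)\}$, which can exceed our $\gamma$
    when $C_A>4C_a$. Under the penalty bound assumed there, nothing is lost. For small $h$, \eqref{eq:skew} and the
    inf-sup condition give $\beta\|q\|_Q\le2\sqrt{C_A}\,\|\bw\|_s$, and \eqref{eq:lower} then holds with
    $\gamma=\min\{\frac12,\beta^2/(16C_A)\}$. Our upper constant $1+\sigma^2$ is smaller than the one obtained
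    in~\cite{WA}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The FOV theorem of Wichrowski and Ajith follows from the identity \eqref{eq:identity} and the one-cell estimate
\eqref{eq:local}. With an exact velocity solve, only the difference $B_1-B_2$ has to be small. The result remains
conditional in the same two respects as in~\cite{WA}. Uniform well-posedness is assumed, not verified for particular
element pairs. The shift must also be small relative to the cell size, which uniform refinement of a Cartesian grid
around a curved boundary does not by itself ensure. We make no claim about meshes on which the relative shift exceeds
the threshold of Remark~\ref{rem:hypotheses}.

\end{document}
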